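# Backward-Stable Quantization of High-Dimensional Vectors in Optimal Space for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization lets a database answer nearest neighbor (NN) queries without keeping the raw vectors. The extended RaBitQ method estimates inner products with asymptotically optimal additive error. Such a bound does not tell us whether the returned vector is the right one. We show that the same budget buys a much stronger guarantee.

For every set of $N$ vectors in $D$ dimensions with logarithmic word size, we construct a code of $B+O(1)$ bits per dimension, plus polylogarithmically many bits per vector. For every query, with probability $1-\delta$, it returns the **exact** NN of a nearby point. The distance from that point to the query is $O(2^{-B}\sqrt{\ln(N/\delta)/D})$ times the NN distance. For polynomially small $\delta$, we prove that this trade-off is optimal up to an additive constant number of bits per dimension.

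The same code has recall $1-O(2^{-B}\sqrt{\ln N})$, without re-ranking, on any query perturbed by Gaussian noise whose length is a constant fraction of the NN distance. Neither result assumes a margin or a data distribution. Both rest on a joint quantizer that preserves all sparse linear combinations of the data with relative error.

## 1 Introduction

Nearest neighbor search in high-dimensional Euclidean space underlies much of modern retrieval, and the vectors account for most of its memory cost. Systems therefore replace the vectors by short codes [2, 3]. If the raw vectors are discarded, the answer must come from the codes alone.

Gao et al. [1] designed the extended RaBitQ for this setting. Its estimator is unbiased, and its trade-off between bits and additive error matches the bound of Alon and Klartag [4]. In their experiments, 5 and 7 bits per dimension give over 95% and 99% recall.

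However, their theorem concerns estimated distances, while their goal concerns the identity of the answer. The error bound scales with the distances to a centroid. It says nothing about candidates whose distances to the query differ by less than the bound. The sketch of Indyk and Wagner [5] returns a $(1+\epsilon)$-approximate neighbor, but this still allows any member of a tight cluster to be returned. Recent bounds on search decisions [6] depend on the distribution of the margins.

We ask for a guarantee on the answer itself. Let $r(q)$ be the distance from a query $q$ to the data. Call a data vector **$\epsilon$-exact** for $q$ if it is an exact NN of some $q'$ with $\|q'-q\|\le\epsilon\, r(q)$. This is backward stability in the sense of numerical analysis. An $\epsilon$-exact answer is $(1+2\epsilon)$-approximate. It must also resolve clusters that are arbitrarily small compared with $r(q)$, and nearly collinear configurations.

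Our contributions are as follows.

1. We give an unbiased quantizer whose error bound holds for every sparse linear combination of the data, relative to the norm of that combination (Theorem 3.2).
2. We show that
$$B=\tfrac12\log_2\frac{\ln(N/\delta)}{\epsilon^2D}+O(1)$$
bits per dimension give an $\epsilon$-exact answer for every dataset and query, in the high-accuracy regime $\epsilon^2D\le\ln(N/\delta)$ (Theorem 4.2). For polynomially small $\delta$ we prove a matching lower bound (Theorem 4.3).
3. We bound the exact recall for every dataset and every smoothed query (Theorem 4.4). A variant of the code attains this recall in essentially the time of a linear scan.

These are results about space. The side information is negligible only when $D$ exceeds a power of $\log N$, and we do not give a polynomial-time index phase.

Section 2 fixes the model. Section 3 presents the code and Section 4 applies it to search. Sections 5 and 6 discuss related work and limitations. The appendices contain the proofs.

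## 2 Preliminaries

### 2.1 NN Query

The data are distinct vectors $x_1,\dots,x_N\in\mathbb Z^D$, which form the rows of $X$. The NN of $q\in\mathbb R^D$ maximizes the score $f_i(q)=\langle x_i,q\rangle-\|x_i\|^2/2$. Note that
$$f_j(q)-f_i(q)=\langle x_j-x_i,\,q-x_i\rangle-\tfrac12\|x_j-x_i\|^2. \tag{1}$$

The word size $w$ is an integer with $9\le w\le N$ such that $N$, $D$, $2^B$, $1/\delta$ and all $\|x_i\|$ are at most $2^w$. The typical case is $w=O(\log N)$.

We assume $B\ge9$, which costs $O(1)$ bits per dimension. We also assume $D\ge10w$, since otherwise a raw vector fits in $O(w^2)$ bits. All implicit constants are absolute, and queries are chosen independently of the randomness of the code. Put
$$\tau=2^{-B}/\sqrt D,\qquad \eta=2^{-4w},\qquad s=C_0w^5,$$
where $C_0$ is a large constant.

### 2.2 The Extended RaBitQ

For unit vectors and $\epsilon^{-2}\log(1/\delta)>D$, Theorem 3.2 of [1] gives additive error $\epsilon$ with probability $1-\delta$ using $B=\Theta(\log(D^{-1}\epsilon^{-2}\log(1/\delta)))$. The error measured there is about $5.75\,\tau$. Thus $\tau$ is the error scale to be matched.

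### 2.3 Standard Facts

Let $g$ be a standard Gaussian vector and $\gamma$ its law. For (F1), (F3) and (F4), see [20].

- **(F1)** If $F$ is 1-Lipschitz, then $\mathbb P[F(g)-\mathbb EF>t]\le e^{-t^2/2}$. In particular, $\mathbb P[\|g\|>2\sqrt D]\le e^{-D/2}$ in $\mathbb R^D$.
- **(F2)** If $\gamma(V)=p$, then $\|\int_Vg\,d\gamma\|\le p\sqrt{2\ln(1/p)}$. This is Jensen's inequality applied to $e^{\langle u,g\rangle}$ on $V$.
- **(F3)** (Prékopa) The function $\beta\mapsto\gamma\{y:\langle a_j,y\rangle\le\beta_j\ \forall j\}$ is log-concave.
- **(F4)** (Borell) Let $\zeta$ be a centered Gaussian vector, $|\cdot|$ a seminorm, and $u=\mathbb P[|\zeta|>1]<1$. Then $\mathbb P[|\zeta|>t]\le u\,(u/(1-u))^{(t-1)/2}$ for $t\ge1$.
- **(F5)** Let $Z$ be a martingale difference sequence in $[-1,1]$. Define the *scale* of a linear form by $\operatorname{sc}\langle c,Z\rangle=\|c\|$. Azuma's inequality gives $\mathbb P[\langle c,Z\rangle>t\|c\|]\le e^{-t^2/2}$. Also $\mathbb EF(Z)\le\mathbb EF(\sqrt{\pi/2}\,g)$ for convex $F$. To see this, replace the terms by independent signs, last to first, and apply Jensen's inequality.

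For a positive semidefinite $N\times N$ matrix $\Sigma$, write $\|\ell\|_\Sigma=(\ell^\top\Sigma\ell)^{1/2}$. Let $e_1,\dots,e_N$ be the standard basis, and let $e_0=0$. We write $M_i$ for row $i$ of a matrix $M$. Finally put $\Gamma=XX^\top+\eta^2I$, so that
$$\|\ell\|_\Gamma^2=\Big\|\sum_i\ell_ix_i\Big\|^2+\eta^2\|\ell\|^2 .$$

## 3 Quantizing the Database Jointly

### 3.1 Motivations and Overview

Accurate pairwise comparisons do not give $\epsilon$-exact answers. If three data vectors are nearly collinear, the Voronoi cell of the middle one is a thin wedge. A query can be close to both bounding hyperplanes and still far from the wedge. Only a combination of the two comparisons reveals this, and the corresponding combination of data vectors is very short. We therefore need small error along all short, sparse combinations.

Each short combination demands precision, but it also lets us predict one data vector from a few others. We will see that the cost and the saving are governed by the same determinant, up to $e^{O(N)}$. We store a rounded version of $RX$ for a sparse matrix $R$, and shape the rounding error across the database according to a matrix $\Delta$.

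### 3.2 Quantizing Data Vectors

#### 3.2.1 Constructing a Codebook

**Merge trees.** Given positive weights $d_{ij}$ on the pairs from $\{0,\dots,N\}$, run Kruskal's algorithm. At each merge, make the root $v$ of the smaller component a child of the other root $v^+$, breaking ties arbitrarily. Let $n_v$ be the size of $v$'s component at that time, and let $h_v$ be the weight of the merging edge. Let $[i,j]$ be the set of $v$ whose edge $vv^+$ lies on the tree path from $i$ to $j$. Then
$$h_v\le d_{ij}\ \text{ for } v\in[i,j],\qquad \sum_{v\in[i,j]}\frac1{n_v}\le4,\qquad \sum_v\log n_v=O(N). \tag{2}$$
The first bound holds because $i$ and $j$ are connected once the weights up to $d_{ij}$ are processed. The second holds because $n_v$ at least doubles at each upward step. For the third, the components with $2^k\le n_v<2^{k+1}$ are disjoint, so there are at most $(N+1)2^{-k}$ of them.

The *Euclidean tree* uses $d_{ij}=\|x_i-x_j\|$ and $d_{i0}=2^{w+2}$. In it, $0$ is a leaf that is merged last.

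**Stars.** A *star at $i$* is a vector $\sum_{j\ge1,\,j\ne i}\lambda_j(e_i-e_j)$ with $\lambda\ge0$. Its *cost* is the minimum of $\sum_a\|\ell^a\|_\Gamma$ over its decompositions into $s$-sparse stars $\ell^a$ at $i$.

For symmetric nonnegative weights $W$ on pairs of data vectors, let $\mathcal L(W)$ be the Laplacian, with rows $\sum_jW_{ij}(e_i-e_j)$. Let $\kappa(W)$ be the total cost of these rows.

**Lemma 3.1.** *There are an $N\times N$ matrix $R$ and a positive definite $\Delta$ with the following properties.*

- **(P1)** *The rows of $R$ are $s$-sparse with $O(w)$-bit entries. Moreover $\|R_i\|_\Gamma+\|R_i\|_\Delta=O(1)$ and $\det(R\Delta R^\top)\ge e^{-O(N)}$.*
- **(P2)** *$\|e_v-e_{v^+}\|_\Delta\le h_v/n_v^2$ on the Euclidean tree. Hence $\|e_i-e_j\|_\Delta\le4\|x_i-x_j\|$.*
- **(P3)** *$\sum_{i<j}W_{ij}\|e_i-e_j\|_\Delta\le4\kappa(W)$ for all $W$.*
- **(P4)** *$\|\ell\|_\Delta\le\|\ell\|_\Gamma$ for every $s$-sparse $\ell$.*

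*There is also a pair satisfying (P1)–(P3) with $R_{ii}\ge2^{-3w}+\sum_{j\ne i}|R_{ij}|$ for all $i$.*

The proof is in Appendix A. The dense matrix $\Delta$ is used only during indexing.

#### 3.2.2 Computing the Quantization Codes

Write $R\Delta R^\top=UU^\top$, where $U$ is lower triangular with positive diagonal. *Random rounding* to a grid picks one of the two adjacent grid values so as to preserve the mean.

**Algorithm 1 (Quantize).**

1. For $i=1,\dots,N$, let $\alpha_i$ be the power of two in $(\tau U_{ii}/2,\ \tau U_{ii}]$, and put
$$t_i=X^\top R_i+\tau\sum_{j<i}U_{ij}Z_j.$$
Round the coordinates of $t_i/\alpha_i$ randomly and independently to get $y_i\in\mathbb Z^D$. Set $Z_i=(\alpha_iy_i-t_i)/(\tau U_{ii})$.
2. Let $Y$ have rows $y_i$. Put $\hat X=R^{-1}\operatorname{diag}(\alpha)Y$ and $\xi_i=\hat x_i-x_i$.
3. On the data vertices of the Euclidean tree, set $\psi=0$ at the root and $\psi_v=\psi_{v^+}+\langle\xi_v-\xi_{v^+},x_v\rangle$.
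4. Round $\psi_i+\|x_i\|^2/2$ randomly to a multiple $c_i$ of the power of two in $(\tau/2,\tau]$.
5. Store $R$ and all $\alpha_i$, $y_i$, $c_i$.

The correction $\psi$ takes the place of centering. It makes the error of a comparison depend only on distances among the query and the vectors compared.

### 3.3 Computing the Estimator

The estimated score is $\hat f_i(q)=\langle\hat x_i,q\rangle-c_i$. To compute all scores, form the $N$ products $\alpha_i\langle y_i,q\rangle$ and solve one linear system in $R$. The matrix $\hat X$ is never formed. Conjugate gradients on the normal equations takes $O(N^2s)$ arithmetic operations and $O(N)$ numbers of workspace.

### 3.4 Summary and Theoretical Analysis

Let $Z$ list the coordinates of $Z_1,\dots,Z_N$, followed by the rounding errors of step 4 divided by $\tau$. It is a martingale difference sequence in $[-1,1]$. Let $E(q)=\hat f(q)-f(q)\in\mathbb R^N$.

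**Theorem 3.2.** *The code has expected length $ND(B+O(1))+O(Nw^6)$ bits. The errors $\xi_i$ and $E(q)$ are linear in $Z$, so all estimates are unbiased. For every $s$-sparse $\ell$ and every $u\in\mathbb R^D$,*
$$\operatorname{sc}\Big\langle\sum_i\ell_i\xi_i,\,u\Big\rangle\le\tau\Big(\Big\|\sum_i\ell_ix_i\Big\|+\eta\|\ell\|\Big)\|u\|. \tag{3}$$
*For every star $\ell=\sum_j\lambda_j(e_i-e_j)$ and every $q$,*
$$\operatorname{sc}\langle\ell,E(q)\rangle\le\tau\Big(\|\ell\|_\Delta\,\|q-x_i\|+6\sum_j\lambda_j\|x_i-x_j\|^2\Big). \tag{4}$$

The proof is in Appendix B. By (3), each sparse combination is as accurate as if it had its own code of $B$ bits per dimension, up to the word-precision term $\eta\|\ell\|$.

**Remark.** Restarting the encoder when its output is too long gives the same length bound in the worst case. This gives up exact unbiasedness and at most doubles the failure probabilities below.

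## 4 Applying the Code to NN Search

### 4.1 Answering an Arbitrary Query

Showing that a point is far from a polyhedron may require about $D$ of its inequalities. After a Gaussian perturbation, a few suffice.

**Lemma 4.1.** *Let $V=\{y:\langle a_j,y\rangle\le\beta_j,\ j\le n\}$, possibly empty, and let $L\ge\max(1,\ln n)$. With probability at least $1-4e^{-L}$, either $\operatorname{dist}(g,V)\le5\sqrt L$, or some $\lambda\ge0$ with at most $1000L^2+1$ nonzero entries satisfies*
$$\sum_j\lambda_j(\langle a_j,g\rangle-\beta_j)>\sqrt L\,\Big\|\sum_j\lambda_ja_j\Big\|. \tag{5}$$

The proof is in Appendix C. The query algorithm perturbs the query itself, so it needs a rough value of $r(q)$. For this we store an independent random sign matrix with $O(w)$ rows, and the exact images of the data under it. This adds $O(wD+Nw^2)$ bits, within the bound of Theorem 3.2. By the Johnson–Lindenstrauss lemma for sign matrices [19], it yields $\hat r\in[r(q),2r(q)]$ with probability at least $1-\delta/4$.

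**Algorithm 2 (Search).** Compute $\hat r$ and put $\sigma=80\tau\hat r$. Draw $g$ and return $\arg\max_i\hat f_i(q+\sigma g)$.

**Theorem 4.2.** *For every dataset and every query with $\|q\|\le2^w$, Algorithm 2 returns an $\epsilon$-exact answer with probability at least $1-\delta$, where*
$$\epsilon=O\Big(2^{-B}\sqrt{\ln(N/\delta)/D}\Big).$$

**Theorem 4.3.** *There is a constant $C$ such that the following holds for $0<\epsilon<1$, $\delta\le(\epsilon/N)^C$ and $D\ge\ln(1/\delta)$. Suppose a scheme stores at most $m$ bits. Suppose it returns an $\epsilon$-exact answer with probability $1-\delta$ for every integer dataset and every query with norms at most $D/\delta$. Then, even with free shared randomness and unbounded computation,*
$$m\ge(N-1)(D-1)\Big(\tfrac12\log_2\frac{\ln(N/\delta)}{\epsilon^2D}-C\Big).$$

The proofs are in Appendices D and E. In the high-accuracy regime with $D\ge w^6$, the two bounds differ by $O(1)$ bits per dimension.

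**Comparison with the sketch in [5].** At $\epsilon\approx\sqrt{\log N/D}$, that sketch uses $O(D\log(1/\epsilon))$ bits per vector for a $(1+\epsilon)$-approximate answer. Theorem 4.2 uses $O(D+w^6)$ bits per vector for an $\epsilon$-exact answer.

### 4.2 Recall without Re-ranking

Backward stability alone does not bound the recall, since Voronoi cells can be much thinner than $\epsilon\, r(q)$. Property (P3) supplies the extra precision that thin cells need.

**Theorem 4.4.** *Fix any dataset, any nonempty candidate set $A\subseteq\{1,\dots,N\}$, any $z\in\mathbb R^D$ and any $\sigma>0$. Let $r=\min_{i\in A}\|z-x_i\|$ and $q=z+\sigma g$. Then*
$$\mathbb P\Big[\arg\max_{i\in A}\hat f_i(q)\ne\arg\max_{i\in A}f_i(q)\Big]=O\Big(2^{-B}\sqrt{\ln N}\,\Big(1+\frac r{\sigma\sqrt D}\Big)\Big).$$
*With the second pair of Lemma 3.1, the same bound holds for $\sigma\ge2^{-w}$, and a query of norm at most $2^w$ takes $O(ND)+Nw^{O(1)}$ expected arithmetic operations.*

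The code does not depend on $A$, $z$ or $\sigma$, and the decoder does not need $z$ or $\sigma$. The result extends to lists of neighbors.

**Corollary 4.5.** *Let $r_K$ be the distance from $z$ to its $K$th nearest data vector. Let $m_k$ count the true top $k$ of $q=z+\sigma g$ that are missing from the estimated top $k$. Then*
$$\frac{\mathbb E\sum_{k\le K}m_k}{\sum_{k\le K}k}=O\Big(2^{-B}\sqrt{\ln N}\,\Big(1+\frac{r_K}{\sigma\sqrt D}\Big)\Big).$$

Both proofs are in Appendix F.

## 5 Related Work

**Quantization.** Product quantization [3], RaBitQ [1, 2] and later rotation-based methods [7, 8] control the error of individual vectors. Link and Code [9] improves reconstructions empirically by regression on graph neighbors. Step 1 of Algorithm 1 is a randomized form of Babai's nearest-plane method [10], as used in QuIP [11]. We run it across the database rather than across coordinates.

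**NN Query.** The closest worst-case result is [5]. It introduced amortized extra precision on a single-linkage hierarchy for NN search, and (P2) follows that idea. Xiao and Cao [6] bound flipped comparisons in terms of margins and correlated errors. Exact answers to perturbed geometric inputs go back at least to [17], and smoothed analysis is due to Spielman and Teng [16].

**Convex Geometry.** We use Kiefer–Wolfowitz optimal designs [12] and the idea of tree volume from Feige [13]. We also use Maurey's sampling argument and the Maurey–Pisier rotation [20]. Lemma 4.1 exploits disjoint normal cones, as Nazarov [14] does for Gaussian perimeter. It is similar in spirit to the dimension-free Helly theorems of [15].

## 6 Conclusion

The number of bits that is optimal for additive inner-product error also suffices to return the exact NN of a nearby query. The same code has provable recall on every dataset for smoothed queries.

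We leave the following open.

1. The index phase uses convex programs of size $2^{w^{O(1)}}$. Can it run in polynomial time?
2. Can Theorem 4.2 be achieved in nearly linear query time?
3. Can the $O(w^6)$ side bits per vector be reduced to a few words?
4. Does Theorem 4.3 extend to constant $\delta$?

# Appendix

## A The Proof of Lemma 3.1

**Step 1: sparse combinations.** Let $\mathcal R$ be the set of $s$-sparse $\ell\in(2^{-3w}\mathbb Z)^N$ with $\|\ell\|_\Gamma\le2$. Its entries are at most $2/\eta$ in absolute value. It is therefore finite, and it contains every $2^{-w}e_i$.

Choose a probability measure $\mu$ on $\mathcal R$ maximizing $\det Q$, where $Q=\sum\mu_\ell\ell\ell^\top$. Differentiating towards a point mass gives $\ell^\top Q^{-1}\ell\le N$ on $\mathcal R$. Put $\Delta_0=Q^{-1}/(4N)$, so that $\|\ell\|_{\Delta_0}\le1/2$ on $\mathcal R$.

Let $\ell$ be $s$-sparse with $\|\ell\|_\Gamma\le1$, and round it towards zero to a grid vector $\ell'$. Then $\|\ell-\ell'\|_1\le2^{-2w}$. Since $\|e_i\|_\Gamma\le2^{w+1}$ and $\|e_i\|_{\Delta_0}\le2^{w-1}$, we get $\ell'\in\mathcal R$ and $\|\ell\|_{\Delta_0}\le1$. So $\Delta_0$ satisfies (P4).

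Choose $R$ with rows in $\mathcal R$ and $|\det R|$ maximal. Cauchy–Binet gives $\det Q\le(\det R)^2/N!$. Hence
$$\det(R\Delta_0R^\top)\ge N!/(4N)^N\ge(4e)^{-N}. \tag{6}$$

**Step 2: two tools.** Given a merge tree, let $T$ have the rows $(n_v^2/h_v)(e_v-e_{v^+})$. Its *tree covariance* is $\Sigma=(T^\top T)^{-1}$. The reduced incidence matrix of a spanning tree has determinant $\pm1$. So (2) gives
$$\|e_v-e_{v^+}\|_\Sigma=\frac{h_v}{n_v^2},\qquad\|e_i-e_j\|_\Sigma\le4d_{ij},\qquad\det\Sigma\ge e^{-O(N)}\prod_vh_v^2. \tag{7}$$

For positive definite $\Sigma,\Sigma'$, put $\Sigma:\Sigma'=(\Sigma^{-1}+\Sigma'^{-1})^{-1}$. It lies below both in the semidefinite order. Suppose a square matrix $M$ satisfies
$$\sum_i(\|M_i\|_\Sigma+\|M_i\|_{\Sigma'})=O(N)\quad\text{and}\quad\det(M\Sigma'M^\top)\ge e^{-O(N)}.$$
Then Hadamard's inequality and the AM–GM inequality give
$$\frac{\det(\Sigma:\Sigma')}{\det\Sigma}=\frac{\det(M\Sigma'M^\top)}{\det(M(\Sigma+\Sigma')M^\top)}\ge e^{-O(N)}. \tag{8}$$

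**Step 3: Laplacians.** The function $\kappa$ is sublinear and at least $\eta\sum W_{ij}$. It is lower semicontinuous, because one star per support suffices in a decomposition.

Put $\nu=2^{-w-1}$. Then $\ln\det(\nu I+\mathcal L(W))-\kappa(W)$ has a maximizer $W^*$. Define
$$M=\nu I+\mathcal L(W^*),\qquad\varrho_{ij}=(e_i-e_j)^\top M^{-1}(e_i-e_j)\quad(0\le i\ne j\le N).$$
Perturbing $W^*$ in the direction $W$ gives
$$\sum_{i<j}W_{ij}\varrho_{ij}\le\kappa(W). \tag{9}$$
Rescaling $W^*$ shows that equality holds at $W^*$. Expanding $\operatorname{tr}(M^{-1}M)$ then gives $\nu\sum_i\varrho_{i0}+\kappa(W^*)=N$.

Let $\Delta_2$ be the tree covariance for the weights $\varrho$. It satisfies (P3) by (7) and (9). Let $J$ be the reduced incidence matrix of the minimum spanning tree for $\varrho$. Hadamard's inequality for $JM^{-1}J^\top$ gives $\det M^{-1}\le\prod h_v$. Therefore $\det(M\Delta_2M^\top)\ge e^{-O(N)}$.

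Split each row $M_i$ into *pieces*, namely $\nu e_i$ and the sparse stars of an optimal decomposition. Since star coefficients are nonnegative, summing over all pieces $\ell$ of all rows gives
$$\sum\|\ell\|_\Gamma\le N+\kappa(W^*)\le2N,\qquad\sum\|\ell\|_{\Delta_2}\le4\Big(\nu\sum_i\varrho_{i0}+2\kappa(W^*)\Big)\le8N. \tag{10}$$

**Step 4: combining.** Let $\Delta_1$ be the covariance of the Euclidean tree, with weights $d_{ij}$. Applying (9) to a single edge gives $\varrho_{ij}\le2\|e_i-e_j\|_\Gamma\le4d_{ij}$. Also $\varrho_{i0}\le1/\nu\le d_{i0}$.

Thus the vectors $(e_i-e_j)/d_{ij}$, taken over the edges of the Euclidean minimum spanning tree, have norm $O(1)$ for both $\Delta_1$ and $\Delta_2$. Use them as the rows in (8), with $\Sigma=\Delta_2$ and $\Sigma'=\Delta_1$. The determinant hypothesis holds by (7). For $\Delta_3=\Delta_2:\Delta_1$ we obtain $\det\Delta_3\ge e^{-O(N)}\det\Delta_2$, and so
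$$\det(M\Delta_3M^\top)\ge e^{-O(N)}. \tag{11}$$

Now apply (8) with $M$, $\Sigma=\Delta_0$ and $\Sigma'=\Delta_3$. Its hypotheses follow from (10), (11) and (P4) for $\Delta_0$. So $\Delta=\Delta_0:\Delta_3$ has $\det\Delta\ge e^{-O(N)}\det\Delta_0$. With (6), this gives (P1). Properties (P2)–(P4) are inherited from $\Delta_1$, $\Delta_2$ and $\Delta_0$.

**Step 5: the second pair.** Take $\Delta=\Delta_3$. Normalize the nonzero pieces in the norm $\|\cdot\|_\Gamma+\|\cdot\|_{\Delta_2}$. By multilinearity, (10) and AM–GM, some choice of one normalized piece per row has determinant at least $10^{-N}\det M$.

Write row $i$ of this choice as $\sum_{j\ge0,\,j\ne i}\lambda_{ij}(e_i-e_j)$ with $\lambda_{ij}\ge0$. Round the $\lambda_{ij}$ up to multiples of $2^{-3w}$, and add $2^{-3w}$ to each $\lambda_{i0}$. The rows stay $s$-sparse, with norms $O(1)$.

By the directed matrix-tree theorem, the determinant is a polynomial in the $\lambda_{ij}$ with nonnegative coefficients, so it does not decrease. The resulting $R$ is diagonally dominant as claimed, and (11) gives (P1). ∎

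## B The Proof of Theorem 3.2

**Length.** By construction, $\operatorname{diag}(\alpha)Y=RX+\tau U\mathbf Z$, where $\mathbf Z$ has rows $Z_i$. Martingale differences are orthogonal, so
$$\mathbb E\|\alpha_iy_i\|^2\le\|R_i\|_\Gamma^2+\tau^2D\|R_i\|_\Delta^2=O(1).$$

Put $k_i=\lceil\log_2(1+\|y_i\|/\sqrt D)\rceil$. Store each coordinate of $y_i$ as a sign, $k_i$ low bits, and a unary high part. Since $\|y_i\|_1\le\sqrt D\|y_i\|$, this takes at most $D(k_i+3)$ bits.

We have $\alpha_i\sqrt D>2^{-B-1}U_{ii}$ and $U_{ii}=O(1)$. Hence
$$k_i\le B+\log_2(1/U_{ii})+\log_2(1+\|\alpha_iy_i\|)+O(1).$$
By (P1), $\sum_i\log_2(1/U_{ii})\le O(N)$. So the $y_i$ take $ND(B+O(1))$ bits in expectation. The same bound holds whenever $\sum_i\|\alpha_iy_i\|^2$ is at most twice its mean, which proves the Remark.

The numbers $k_i$, $\log_2\alpha_i$ and $\psi_i$ have magnitude $2^{O(w)}$. Thus $k_i$, $\alpha_i$ and $c_i$ take $O(w)$ bits each. The matrix $R$ takes $O(Nsw)$ bits.

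**Errors.** We have $\hat X-X=\tau R^{-1}U\mathbf Z$ and $(R^{-1}U)(R^{-1}U)^\top=\Delta$. Therefore
$$\operatorname{sc}\Big\langle\sum_i\ell_i\xi_i,u\Big\rangle=\tau\|\ell\|_\Delta\|u\|, \tag{12}$$
and (P4) gives (3).

Apart from the rounding in step 4, telescoping along the tree path gives
$$E_i(q)-E_j(q)=\langle\xi_i-\xi_j,\,q-x_i\rangle+\sum_{v\in[i,j]}\pm\langle\xi_v-\xi_{v^+},\,x_i-x_v\rangle .$$
For $v\in[i,j]$, the component of $v$ contains $i$ or $j$ and has diameter at most $(n_v-1)h_v$. So $\|x_i-x_v\|\le n_vd_{ij}$.

By (12), (P2) and (2), the sum over $v$ has scale at most $4\tau d_{ij}^2$. The rounding in step 4 adds at most $2\tau\le2\tau d_{ij}^2$. Multiply by $\lambda_j$, sum over $j$, and apply (12) to the combined first terms. This gives (4). ∎

## C The Proof of Lemma 4.1

Call $g$ *regular* if $\|P_Sg\|\le4\sqrt{kL}$ for every $k$ and every $k$-dimensional subspace $S$ spanned by some of the $a_j$. Here $P_S$ is the orthogonal projection onto $S$. By (F1), regularity fails with probability at most $\sum_{k\ge1}n^ke^{-4.5kL}\le e^{-L}$.

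Let $V'$ be a nonempty polyhedron with normals $a_j$, and let $\pi$ be its nearest-point map. Let $k(g)$ be the rank of the normals whose constraints are tight at $\pi(g)$. For $t>0$ put $\Phi_t(g)=\pi(g)+t(g-\pi(g))$.

**Lemma C.1.** *Let $\Omega$ be a measurable set of regular points within distance $5\sqrt L$ of $V'$. For $t\in\{1/2,2\}$,*
$$\gamma(\Phi_t\Omega)\ge\int_\Omega t^{k(g)}\exp\big(-20L\sqrt{k(g)}-13L\big)\,d\gamma(g). \tag{13}$$
*Consequently, with probability at least $1-2e^{-L}$, $g$ is regular and $\operatorname{dist}(g,V')\le5\sqrt L$ implies $k(g)\le k_0:=1000L^2$.*

*Proof.* Since $\pi\circ\Phi_t=\pi$, the map $\Phi_t$ has inverse $\Phi_{1/t}$. On the preimage under $\pi$ of the relative interior of a face, $\pi$ is the projection onto an affine space of codimension $k(g)$. There $\Phi_t$ is affine with determinant $t^{k(g)}$.

The vector $v=g-\pi(g)$ lies in the span of the tight normals. So on $\Omega$ we have $|\langle g,v\rangle|\le4\sqrt{k(g)L}\cdot5\sqrt L$, and
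$$\tfrac12\big(\|\Phi_tg\|^2-\|g\|^2\big)=(t-1)\langle g,v\rangle+\tfrac12(t-1)^2\|v\|^2\le20L\sqrt{k(g)}+13L.$$
A change of variables gives (13).

For $t=2$ and $k(g)>k_0$, the integrand exceeds $e^L$, while the left side is at most 1. So these points have measure at most $e^{-L}$. ∎

We now prove Lemma 4.1. Let $V^t=\{y:\langle a_j,y\rangle\le\beta_j+t\ \forall j\}$, and let $t_0$ be the least $t\ge0$ with $V^t\ne\emptyset$. On $[t_0,\infty)$, the function $m(t)=\mathbb E\operatorname{dist}(g,V^t)$ is continuous by Hoffman's error bound for linear inequalities, and it tends to 0.

If $m(t_0)\ge3\sqrt L$, choose $t$ with $m(t)=3\sqrt L$. Otherwise put $t=t_0$. Apply (F1) and Lemma C.1 to $V^t$. With probability at least $1-4e^{-L}$,
$$|\operatorname{dist}(g,V^t)-m(t)|\le\sqrt{2L}\quad\text{and}\quad k(g)\le k_0 .$$
There are three cases.

- **$m(t)=3\sqrt L$.** By optimality of $\pi(g)$ and Carathéodory's theorem, $v=g-\pi(g)$ is a nonnegative combination $\sum\lambda_ja_j$ of at most $k_0$ tight normals. The left side of (5) equals $\|v\|^2+t\sum\lambda_j$. Since $\|v\|>\sqrt L$, (5) holds.
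- **$m(t)<3\sqrt L$ and $t_0=0$.** Then $\operatorname{dist}(g,V)\le5\sqrt L$.
- **$m(t)<3\sqrt L$ and $t_0>0$.** Then $\pi(g)$ minimizes $\max_j(\langle a_j,y\rangle-\beta_j)$. So $0$ is a convex combination $\sum\lambda_ja_j$ of at most $k_0+1$ tight normals. Now (5) reads $t_0>0$. ∎

## D The Proof of Theorem 4.2

**Lemma D.1.** *Fix $q$ and $j$. With probability at least $1-Ne^{-D}$, every $i$ with $\|q-x_i\|>2\|q-x_j\|$ has $\hat f_i(q)\le\hat f_j(q)-1/9$.*

*Proof.* Put $d=\|q-x_i\|$. Then $1\le\|x_i-x_j\|\le3d/2$ and $f_j(q)-f_i(q)\ge3d^2/8$. By (4) and (P2), the error of this difference has scale at most $20\tau d^2$. Since $B\ge9$, it lowers the difference by more than $d^2/8$ with probability at most $e^{-D}$. Finally, $d^2/4\ge1/9$. ∎

Let $r=r(q)$, and condition on a value $\hat r\in[r,2r]$. If $r=0$, Lemma D.1 finishes the proof. Otherwise put $\tilde q=q+\sigma g$ and $L=\ln(16N/\delta)$.

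If $\|g\|\le2\sqrt D$, then $\|\tilde q-q\|\le320\cdot2^{-B}r\le r$. By Lemma D.1, the returned vector is therefore within $4r$ of $\tilde q$, except with probability $e^{-D/2}+Ne^{-D}\le\delta/4$.

Call $i$ *bad* if its Voronoi cell $V_i$ is farther than $7\sigma\sqrt L$ from $q$. Any other answer is $\epsilon$-exact with $\epsilon=1120\,\tau\sqrt L$.

Fix a bad $i$, and let $V=(V_i-q)/\sigma$. This polyhedron has normals $a_j=x_j-x_i$ and lies in a halfspace at distance more than $7\sqrt L$ from the origin. So $\operatorname{dist}(g,V)>5\sqrt L$ except with probability $e^{-L}$.

By Lemma 4.1, except with total probability $5e^{-L}$, there is a $\lambda\ge0$ with fewer than $s$ nonzero entries such that
$$\sum_j\lambda_j\big(f_j(\tilde q)-f_i(\tilde q)\big)>\sigma\sqrt L\,\|a\|,\qquad a=\sum_j\lambda_ja_j. \tag{14}$$
This $\lambda$ depends on $g$ but not on $Z$.

Fix such a $g$ with $\|\tilde q-x_i\|\le4r$. The left side of (14) is positive, so (1) gives
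$$\sum_j\lambda_j\le\sum_j\lambda_j\|a_j\|^2<2\langle a,\tilde q-x_i\rangle\le8r\|a\|.$$
The star $\ell=\sum\lambda_j(e_i-e_j)$ thus has $\eta\|\ell\|\le16\eta r\|a\|\le\|a\|$, because $r\le2^{w+1}$. By (P4), $\|\ell\|_\Delta\le2\|a\|$. By (4),
$$\operatorname{sc}\langle\ell,E(\tilde q)\rangle\le56\,\tau r\|a\|\le\sigma\|a\|/\sqrt2 .$$

If $i$ is returned, then $\langle\ell,\hat f(\tilde q)\rangle\ge0$. By (14), this forces $\langle\ell,E(\tilde q)\rangle>\sigma\sqrt L\|a\|$, which has probability at most $e^{-L}$ by (F5).

The total failure probability is at most $\delta/4+\delta/4+6Ne^{-L}<\delta$. ∎

## E The Proof of Theorem 4.3

Put $T=\frac12\sqrt{\ln(1/\delta)}$ and $\mu=4\epsilon\sqrt D$. We may assume $\mu\le T/100$, since otherwise the claim is trivial for large $C$.

**The instance.** Draw $u_1,\dots,u_{N-1}$ independently and uniformly from the unit sphere. Call the tuple *incoherent* if $|\langle u_i,u_j\rangle|\le1/10$ for all $i\ne j$. Since $D\ge C\ln N$, this has probability at least $3/4$.

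The dataset consists of the origin and the vectors $2Tu_i$ rounded to $\Lambda^{-1}\mathbb Z^D$, where $\Lambda=\lceil8\sqrt D/\epsilon\rceil$. The query $q$ is standard Gaussian, and we count failures only when $\|q\|\le3\sqrt D$. Scaling by $\Lambda$ makes these inputs admissible.

The origin has score 0, and $r(q)\le3\sqrt D$. For $\|y\|\le6\sqrt D$, the rounded data satisfy $|f_i(y)/(2T)-\langle u_i,y\rangle+T|<\epsilon\sqrt D$. So for every $q'$ within $\epsilon\, r(q)$ of $q$,
$$\langle u_i,q\rangle\ge T+\mu\Rightarrow f_i(q')>0,\qquad\langle u_i,q\rangle\le T-\mu\Rightarrow f_i(q')<0. \tag{15}$$

Fix the randomness of the scheme so that its average failure probability over incoherent tuples is at most $\delta$. Call an incoherent tuple *good* if its failure probability is at most $2\delta$. Good tuples have measure at least $3/8$.

**Good tuples with the same code are close.** Let $u,u'$ be two such tuples. Suppose the angle $\vartheta$ between $u_i$ and $u_i'$ is at least $20\mu/T$. Write $u_i'=u_i\cos\vartheta-v\sin\vartheta$ with a unit vector $v\perp u_i$. Consider the event
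$$\langle u_i,q\rangle\in[T+\mu,\,T+2\mu],\qquad\langle v,q\rangle\in[T/4,\,T/2].$$
Its probability is at least $\mu Te^{-T^2}/(8\pi)\ge\epsilon\delta^{1/4}$.

On this event, $\langle u_i',q\rangle\le T-\mu$. For $\vartheta\le\pi/2$ this follows from $\sin\vartheta\ge2\vartheta/\pi$, and for larger $\vartheta$ the inner product is nonpositive.

Given these two coordinates of $q$, each $\langle u_j,q\rangle$ with $j\ne i$ is Gaussian with mean at most $0.61T$ and variance at most 1. All of them are at most $T-\mu$ except with probability $Ne^{-T^2/18}\le1/4$. By Markov's inequality, $\|q\|\le3\sqrt D$ except with probability $1/4$.

So, by (15), with probability at least $\epsilon\delta^{1/4}/2>4\delta$, the only valid answer for $u$ is $i$, and $i$ is invalid for $u'$. This contradicts goodness.

**Counting.** A cap of angular radius $\vartheta\le1$ has measure at most $\vartheta^{D-1}$. Each code therefore serves good tuples of measure at most $(20\mu/T)^{(N-1)(D-1)}$. Hence
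$$2^{m+1}\ge\tfrac38\,\big(T/(20\mu)\big)^{(N-1)(D-1)}.$$
Since $\ln(N/\delta)\le2\ln(1/\delta)$, the theorem follows. ∎

## F The Proofs of Theorem 4.4 and Corollary 4.5

Let $\tilde x_i=(x_i,\eta e_i)\in\mathbb R^{D+N}$. These vectors are linearly independent and have Gram matrix $\Gamma$. Let $\tilde g=(g,g')$ be standard Gaussian.

Fix an index set $S$. For $b\in\mathbb R^S$, let $p_i(b)$ be the probability that $i$ maximizes $\langle\tilde x_i,\tilde g\rangle+b_i$ over $S$. It is a smooth Gaussian distribution function of the numbers $\beta_j=b_i-b_j$.

For distinct $i,j\in S$ put $W_{ij}(b)=-\partial p_i/\partial b_j\ge0$, and let all other weights be zero. The weights are symmetric, because $p$ is the gradient of the expected maximum. Translating the cell of $i$ and using (F2) gives
$$\Big\|\sum_jW_{ij}(\tilde x_j-\tilde x_i)\Big\|\le p_i\sqrt{2\ln(1/p_i)}. \tag{16}$$
By Jensen's inequality, the right sides sum to at most $\sqrt{2\ln N}$.

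**Lemma F.1.** *For all $S$ and $b$, $\kappa(W(b))\le2+\sqrt{2\ln N}$.*

*Proof.* Put $L=20w$ and $k_0=1000L^2$. Fix $i$, and write $p=p_i$, $\omega_j=W_{ij}$ and $a_j=\tilde x_j-\tilde x_i$. Let $V(\beta)$ be the cell of $i$, and put $a(\lambda)=\sum\lambda_ja_j$. The star with coefficients $\lambda$ has $\Gamma$-norm $\|a(\lambda)\|$.

Suppose first that $p<12e^{-L}$. The extra coordinates in (16) give $\omega_j\le\sqrt p/\eta$. Splitting row $i$ into single edges costs at most $N2^{w+2}\sqrt p/\eta\le1/N$.

Now suppose $p\ge12e^{-L}$. Let $\mathcal A$ be the compact set of $(k_0+1)$-sparse $\lambda\ge0$ with $\|a(\lambda)\|\le1$. Take any $\theta$ with $\langle\lambda,\theta\rangle\le\sqrt L$ on $\mathcal A$, and put $V'=V(\beta-\theta)$.

No point of $V(\beta)$ has a sparse certificate (5) for $V'$. By Lemmas 4.1 and C.1, there is a set $\Omega\subseteq V(\beta)$ of measure at least $p-6e^{-L}\ge p/2$ whose points are regular, lie within $5\sqrt L$ of $V'$, and have $k\le k_0$.

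A midpoint of a point of $V(\beta)$ and a point of $V'$ lies in $V(\beta-\theta/2)$. So (13) with $t=1/2$ gives $\gamma(V(\beta-\theta/2))\ge p\,e^{-O(L^2)}$. On the other hand, (F3) gives
$$\ln\gamma(V(\beta-\theta/2))\le\ln p-\langle\omega,\theta\rangle/(2p).$$
Hence $\langle\omega,\theta\rangle\le CL^2p$ for an absolute constant $C$.

Since $0\in\mathcal A$, the separation theorem gives $\omega\in CL^{3/2}p\cdot\operatorname{conv}\mathcal A$. Thus $\omega=\mathbb E\lambda$ for a finitely supported random $(k_0+1)$-sparse $\lambda\ge0$ with $\|a(\lambda)\|\le CL^{3/2}p$.

Let $\bar\lambda$ be the average of $\lceil C^2L^3\rceil$ independent copies. It has fewer than $s$ nonzero entries when $C_0$ is large. A variance computation gives $\mathbb E\|a(\bar\lambda)\|\le\|a(\omega)\|+p$. So $\omega=\mathbb E\bar\lambda$ decomposes row $i$ with cost at most $\|a(\omega)\|+p$.

Sum over $i$ and use (16). ∎

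### F.1 The Proof of Theorem 4.4

We use only (P1)–(P3), so the proof covers both codes.

**Step 1: localization.** Put $\rho=r+\sigma\sqrt D$ and $S=\{i\in A:\|x_i-z\|\le6\rho\}$. By (F1) and Lemma D.1, except with probability $2^{-w}$, we have $\|g\|\le2\sqrt D$ and both winners lie in $S$. We may assume $|S|\ge2$. Write $I(v)=\arg\max_{i\in S}v_i$ and $f=f(q)$.

Write $E(q)=H_qZ$. By (12), $(H_q-H_z)(H_q-H_z)^\top=\tau^2\|q-z\|^2\Delta$. So whenever $\|g\|\le2\sqrt D$,
$$H_qH_q^\top\preceq\Sigma:=2H_zH_z^\top+8\tau^2\rho^2\Delta .$$
The matrix $\Sigma$ does not depend on $g$. By (4), for $i,j\in S$,
$$\|e_i-e_j\|_\Sigma=O(\tau)\big(\rho\|e_i-e_j\|_\Delta+\|x_i-x_j\|^2\big).$$
By (16), for every $b$,
$$\sum_{i<j}W_{ij}\|x_i-x_j\|^2=\sum_i\Big\langle x_i-z,\ \sum_jW_{ij}(x_i-x_j)\Big\rangle\le6\rho\sqrt{2\ln N}.$$
Together with (P3) and Lemma F.1, this gives
$$\sup_b\sum_{i<j}W_{ij}(b)\,\|e_i-e_j\|_\Sigma=O\big(\tau\rho\sqrt{\ln N}\big). \tag{17}$$

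**Step 2: Gaussian errors.** Let $\tilde f=f+\sigma\eta g'$. Then $\tilde f_i/\sigma=\langle\tilde x_i,\tilde g\rangle+b_i^0$ with $b^0=f(z)/\sigma$.

The probability that two offset vectors give different winners satisfies the triangle inequality. Index $i$ wins for both $b$ and $b+v$ exactly on the cell whose $\beta_j$ are lowered by $(v_j-v_i)_+$. So the probability for $b$ and $b+v$ is
$$\sum_{i<j}W_{ij}(b)|v_i-v_j|+o(\|v\|),$$
locally uniformly in $b$. The probability for the endpoints of a smooth path is thus at most the integral of the leading term along the path.

Let $\zeta,\zeta'$ be independent $\mathcal N(0,8\pi\Sigma)$ vectors, and put $\zeta_t=\zeta\cos t+\zeta'\sin t$. At each $t$, the velocity $\dot\zeta_t$ has the law of $\zeta$ and is independent of $\zeta_t$. Integrate along $b^0+\zeta_t/\sigma$ for $0\le t\le\pi/2$ and use (17):
$$\mathbb P[I(\tilde f+\zeta)\ne I(\tilde f+\zeta')]=O\big(\tau\rho\sqrt{\ln N}/\sigma\big).$$

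Given $\tilde f$, let $\pi_j$ be the probability that $I(\tilde f+\zeta)=j$. By symmetry of $\zeta$, each $j\ne I(\tilde f)$ has $\pi_j\le1/2$. Hence
$$\sum_{j\ne I(\tilde f)}\pi_j\le2\sum_j\pi_j(1-\pi_j).$$
So the probability of a wrong winner is at most twice the probability of disagreement.

Each $f_i-f_j$ is Gaussian with standard deviation at least $\sigma$. By a union bound over pairs, replacing $\tilde f$ by $f$ changes a winner with probability at most $N^2\eta$. Since $N^2\eta\le2^{-B}\le\tau\rho/\sigma$,
$$\mathbb P[I(f+\zeta)\ne I(f)]=O\big(\tau\rho\sqrt{\ln N}/\sigma\big). \tag{18}$$

**Step 3: the actual errors.** Fix $q$ with $\|g\|\le2\sqrt D$ and a unique winner $i=I(f)$. Define
$$|v|_q=\max_{j\in S\setminus\{i\}}\frac{|v_j-v_i|}{f_i-f_j},\qquad u=\mathbb P[|\zeta|_q>1].$$
By symmetry, $u\le2\,\mathbb P[I(f+\zeta)\ne i\mid q]$.

If $u\le1/4$, then (F5), the bound $H_qH_q^\top\preceq\Sigma$ and (F4) give
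$$\mathbb P\big[|E(q)|_q\ge\tfrac12\big]\le\mathbb E\big(|4E(q)|_q-1\big)_+\le\mathbb E\big(|\zeta|_q-1\big)_+\le\int_1^\infty u\,3^{-(t-1)/2}dt\le4u .$$
If $u>1/4$, the bound $4u$ is trivial.

A wrong winner in $S$ requires $|E(q)|_q\ge1$. Average over $q$ and use (18). The claimed bound follows, since
$$\tau\rho/\sigma=2^{-B}\big(1+r/(\sigma\sqrt D)\big).$$

**Step 4: query time.** We use the following result of Cohen et al. [18, Section 1.1]. A row diagonally dominant $N\times N$ system with $m$ nonzeros and condition number $\chi$ can be solved to relative error $\varepsilon$, with high probability, in $m\log^{O(1)}(N\chi/\varepsilon)$ arithmetic operations.

For the second pair, $\|R^{-1}\|_\infty\le2^{3w}$ and $\chi=2^{O(w)}$. We repeat the solver until the residual certifies an error of at most $2^{-6w}\le\sigma\eta/4$ in every score. For $\|q\|\le2^w$, this takes $Nw^{O(1)}$ expected operations.

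The slack $1/9$ in Lemma D.1 absorbs this error. Except with probability $N^2\eta$, all true scores differ by at least $\sigma\eta$, and then the solver error has $|\cdot|_q\le1/2$. A wrong winner then requires $|E(q)|_q\ge1/2$, which Step 3 already bounds. ∎

### F.2 The Proof of Corollary 4.5

Let $t_i$ and $\hat t_i$ be the true and estimated ranks of $i$. Call $(i,j)$ an *inversion* if $t_i\le K$, $\hat t_j\le K$, $t_i<t_j$ and $\hat t_j<\hat t_i$.

Index $i$ is missed at $(\min(\hat t_i,K+1)-t_i)_+$ cutoffs $k\le K$. There are $\min(\hat t_i,K+1)-1$ indices $j$ with $\hat t_j\le K$ and $\hat t_j<\hat t_i$. At most $t_i-1$ of them truly precede $i$. So $\sum_{k\le K}m_k$ is at most the number of inversions.

Form $A$ by keeping each index independently with probability $1/(2K)$. For each inversion $(i,j)$, the event that $i$ is the true winner in $A$ and $j$ is the estimated winner has probability at least
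$$(2K)^{-2}\big(1-1/(2K)\big)^{2K-2}\ge1/(4eK^2).$$
These events are disjoint. When $\|g\|\le2\sqrt D$, each implies that $A$ contains a vector within $r_K+4\sigma\sqrt D$ of $z$.

Apply Theorem 4.4 to every such $A$ and average. The event $\|g\|>2\sqrt D$ contributes at most $K^2e^{-D/2}\le K^22^{-B}$. ∎
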